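# The exact cost of the random bandwidth in robust equivariant k nearest neighbour regression for strongly mixing data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the robust equivariant k nearest neighbour (kNN) regression estimator at a fixed curve, with rates in probability. The data are stationary with strong mixing coefficients $O(j^{-a})$, $a>1$, and $q\ll k\ll n$, where $q=n^{1/(a+1)}$. Under regularity conditions on the small ball function and the conditional law, and for monotone kernels with a jump at the edge of their support, the bound for a deterministic bandwidth holds for kNN after adding $q/k$. The covariance sums of the covariates alone, which appear in earlier bounds, are not needed. The term $q/k$ cannot be reduced. When the centred scores satisfy a Bessel inequality and the small ball function is of polynomial type, we find the exact worst-case stochastic error for every monotone kernel that is regular inside its support. In this class, kNN keeps the order $k^{-1/2}$ for all admissible $k$ if and only if the Mellin transform of the kernel is integrable.

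**Keywords:** Functional data, strong mixing, kNN estimation, robust equivariant estimation, lower bound, concentration function, K-functional.

## 1. Introduction

Robust nonparametric regression with an estimated scale was studied for dependent observations by [2, 3], and for functional covariates by [4]. In its kNN version the bandwidth is the distance to the $k$-th nearest covariate. For a time series, this distance can carry information about the errors that are being averaged.

The usual remedy is to enclose the random bandwidth between two deterministic ones. This argument goes back to [7]. It was adapted to functional data by [6, 13] and to strongly mixing functional data by [15, 14]. Guenani, Bouabsa and Attouch [11] apply it to the robust equivariant estimator. Their rate involves the largest of four covariance sums, two of which depend on the covariates alone. The reason is that the enclosure charges the whole fluctuation of the number of curves in a ball. With mixing coefficients $O(j^{-a})$, the resulting term is bounded by

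$$k^{-1/2}(n/k)^{1/(2a)}=(q/k)^{(a+1)/(2a)},\qquad q=n^{1/(a+1)}. \tag{1}$$

A covariate term also occurs in the recent spatial bounds of [5]. The size of the kNN radius under dependence is studied by [10], and the kNN empirical process of independent data by [16].

A deterministic bandwidth does not pay (1) when the scores are weakly correlated. We ask how much of it the kNN estimator must pay. For the kernels of [11], which jump at the edge of their support, the answer is $q/k$. We prove an upper bound with this term, and we construct a process that attains it although its scores have variance of the independent order at every deterministic bandwidth. Under a Bessel inequality for the scores and a polynomial type condition on the small ball function, we also compute the cost for kernels that vanish at the edge. To our knowledge, neither bound was known.

The upper bounds rest on a replacement for the enclosure argument (Lemma 3.2). At a resolution of $\max(q,\sqrt k)$ ranks, the kNN radius cannot select an exceptional value of a statistic computed from half of the sample. Our upper bounds are pointwise and in probability, whereas [11] considers uniform almost complete convergence. The lower bound applies a fortiori to that stronger mode.

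Section 2 gives the definitions and hypotheses, and Section 3 the technical tools. The results are stated in Section 4 and proved in Section 5. Section 6 applies them to particular kernels.

## 2. Principal hypotheses and basic definitions

### 2.1 The robust equivariant estimators

Let $(Z_i,W_i)_{i\in\mathbb Z}$ be strictly stationary in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a semi-metric space. Its strong mixing coefficient $\alpha(j)$ is the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over events $A$ determined by the times $i\le0$ and $B$ by the times $i\ge j$.

Fix $z\in\mathcal F$. Put $D_i=d(z,Z_i)$ and $\varphi(h)=\mathbb P(D_1\le h)$. Let $F(\cdot|z')$ be the conditional distribution function of $W_1$ given $Z_1=z'$, and write $F=F(\cdot|z)$.

For a distribution $G$, let $M(G)$ be its smallest median, and let $t(G)$ be the smallest median of $|w-M(G)|$ under $G$. Let $\vartheta(G)$ be any root $x$ of

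$$\int\Gamma\Big(\frac{w-x}{t(G)}\Big)\,dG(w)=0.$$

For a kernel $L$, put

$$\hat F_h(w)=\frac{\sum_{i=1}^nL(D_i/h)\,\mathbb I_{\{W_i\le w\}}}{\sum_{i=1}^nL(D_i/h)}.$$

Let $T$ be the $k$-th smallest of $D_1,\dots,D_n$, and let $h_0=\varphi^{-1}(k/n)$. The target is $\vartheta=\vartheta(F)$, and the two estimators are

$$\hat\vartheta_{kNN}=\vartheta(\hat F_T),\qquad \hat\vartheta_{ker}=\vartheta(\hat F_{h_0}).$$

An estimator that is undefined is set to zero.

### 2.2 A measure of roughness for the kernel

If $f(x)=\int e^{i\lambda x}\nu(d\lambda)$ for a finite complex measure $\nu$, write $\|f\|_B$ for the total variation of $\nu$. This norm is submultiplicative and invariant under dilations. Put $\ell(x)=L(e^x)$. For $u\ge1$ and $0<\varepsilon\le1$, define

$$\mathcal K_\varepsilon(u)=\inf_f\Big\{\|f\|_B+u\sup_{|x|<\varepsilon}|\ell(x)-f(x)|\Big\},\qquad \mathcal K=\mathcal K_1 .$$

This is a K-functional in the sense of Peetre (see [1]). It is nondecreasing in $u$, and $\mathcal K(u)\le L(0)u$. Lemma 3.5 evaluates it.

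### 2.3 Hypotheses

The letters $c,C$ denote positive constants that do not depend on $n$. Let $\mathcal M$ be the set of monotone functions $\psi:\mathbb R\to[-1,1]$. For $\psi\in\mathcal M$, the centred score is $\xi_i=\psi(W_i)-\mathbb E[\psi(W_i)|Z_i]$.

- **(A1)** $\alpha(j)\le Cj^{-a}$ for some $a>1$. With $q=n^{1/(a+1)}$, the sequence $k=k_n$ is *admissible*: $k/q\to\infty$ and $k/n\to0$.
- **(A2)** $\varphi(0)=0$, and $\varphi$ has a continuous positive derivative on some interval $(0,\bar h]$. We use one of two further conditions.
  - **(A2a)** $r\varphi'(r)\le Ch\varphi'(h)$ for $0<r\le h\le\bar h$.
  - **(A2b)** $c\varphi(h)\le h\varphi'(h)\le C\varphi(h)$ for $0<h\le\bar h$.
- **(A3)** $L$ is nonincreasing on $[0,\infty)$, vanishes on $(1,\infty)$, and $0<L(0)<\infty$. Again we use one of two further conditions.
  - **(A3a)** $L(1)>0$.
  - **(A3b)** $L$ is continuous on $[0,1]$ and locally absolutely continuous on $[0,1)$, with $|L'(r)|\le C/(1-r)$.
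- **(A4)** $\Gamma\in\mathcal M$ is odd, nondecreasing, nonconstant and absolutely continuous, with $(1+|u|)\Gamma'(u)\le C$. The law $F$ has a continuous positive density, and $\sup_w|F(w|z')-F(w)|\le Cd(z,z')^\beta$ for some $\beta>0$.
- **(A5)** The sequence $v_n\ge k$ satisfies
$$\mathbb E\Big(\sum_{i=1}^mL(D_i/h)\xi_i\Big)^2\le v_n$$
for all $\psi\in\mathcal M$, all $m\le n$ and all $h$ with $k/2\le n\varphi(h)\le2k$.
- **(A6)** For all $\psi\in\mathcal M$, all $m\ge1$ and all bounded Borel $f$,
$$\mathbb E\Big|\sum_{i=1}^mf(D_i)\xi_i\Big|^2\le Cm\,\mathbb E|f(D_1)|^2 .$$

**Comments on the hypotheses**

Condition (A2a) allows both $\varphi(h)=h^\gamma$ and $\varphi(h)=\exp(-h^{-\gamma})$. It follows from (A2b), which describes small ball functions of polynomial type. The kernels of [11] satisfy both (A3a) and (A3b). The Huber score satisfies (A4) after normalization.

Condition (A5) only names a variance bound for the scores at deterministic bandwidths. The Bessel inequality (A6) implies (A5) with $v_n=Ck$. It holds when $W_i$ is conditionally independent of the past given $Z_i$, since the summands are then martingale differences. It also holds in a location-scale model whose error sequence is independent of the covariate sequence and has summable mixing coefficients.

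## 3. Technical tools and their proofs

Put $b=\max(q,\sqrt k)$, so that $b=o(k)$. Let $A$ be a Borel set with $n\mathbb P(D_1\in A)=w$. The covariance of the indicators at lag $j$ is at most $\min(w/n,\alpha(j))$ in absolute value. Hence, for any set $I$ of times,

$$\sum_{i,j\in I}|\operatorname{cov}(\mathbb I_A(D_i),\mathbb I_A(D_j))|\le C|I|(w/n)^{1-1/a}. \tag{2}$$

Since $n=q^{a+1}$, $q\le b$ and $k\le b^2$, we have

$$n(w/n)^{1-1/a}\le b^2(w/b)^{1-1/a},\qquad n(k/n)^{1-1/a}\le b^2q^{1-1/a}. \tag{3}$$

In particular, a count over $1,\dots,n$ with mean at most $Cb$ has $L^2$ norm $O(b)$.

We use three published inequalities.

- *Fuk–Nagaev inequality* ([17], Theorem 6.2). Let $Y_1,\dots,Y_m$ be centred, bounded by 1, with mixing coefficients at most $Cj^{-a}$ and $\sum_{i,j}|\operatorname{cov}(Y_i,Y_j)|\le s^2$. For fixed $r\ge1$ and all $x>0$,
$$\mathbb P\Big(\Big|\sum_iY_i\Big|>x\Big)\le C_r\{(s/x)^r+mx^{-a-1}\}.$$
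- *Esseen's inequality* [9]. For any real random variable $Y$,
$$\sup_x\mathbb P(x\le Y\le x+b)\le Cb\int_{|\lambda|\le1/b}|\mathbb Ee^{i\lambda Y}|\,d\lambda.$$
- *Volkonskii–Rozanov inequality* [18]. If $R$ variables of modulus one depend on successive time intervals at distances at least $j$, the mean of their product differs from the product of their means by at most $16R\alpha(j)$.

**Lemma 3.1.** Assume (A1). Let $n\varphi(h)\le2k$, and let $N$ count the indices with $D_i\le h$ among $\lfloor n/4\rfloor$ consecutive times. If $\sigma^2=\operatorname{var}N$, then

$$\sup_x\mathbb P(x\le N\le x+b)\le\frac{Cb}{b+\sigma}.$$

**Proof.** We may assume that $\sigma/b$ exceeds a large constant. Divide the times alternately into blocks of length $\lceil q^2\rceil$ and gaps of length $\lceil q\rceil$, the last piece being possibly shorter. Let $G_1,\dots,G_R$ be the centred counts of the blocks, so $R\le Cn/q^2$. Let $G_0$ be the centred count of all the gaps, which contain at most $Cn/q$ times.

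By (2) and (3), the covariance sum is at most $Cb^2q^{-(a-1)^2/a}$ for a block, and at most $Cb^2q^{-1/a}$ for the union of the gaps. Both are at most $Cb^2n^{-c}$. The Fuk–Nagaev inequality with $r$ large gives, for $p\ge1$ and $x\ge b$,

$$\mathbb P(|G_0|>b)\le C/q,\qquad \mathbb P(|G_p|>x)\le Cn^{-2}(b/x)^3+Cq^2x^{-a-1}.$$

Integrating the second bound, we get

$$\sum_{p\ge1}\mathbb E[G_p^2;|G_p|>b]\le C(b^2+nb^{1-a})\le Cb^2 .$$

The covariances between different blocks add up to at most $2n\sum_{j\ge q}\alpha(j)\le Cb^2$. Therefore $\sigma^2\le2\sum_{p\ge1}\operatorname{var}G_p+Cb^2$.

Let $\tilde G_p$ be the difference of two independent copies of $G_p$. Since $\mathbb E[\tilde G_p^2;|\tilde G_p|>2b]\le8\mathbb E[G_p^2;|G_p|>b]$,

$$\sum_{p\ge1}\mathbb E[\tilde G_p^2;|\tilde G_p|\le2b]\ge\sigma^2-Cb^2\ge\sigma^2/2 .$$

Now $|\mathbb Ee^{i\lambda G_p}|^2=\mathbb E\cos(\lambda\tilde G_p)$, and $1-\cos y\ge y^2/4$ for $|y|\le2$. By the Volkonskii–Rozanov inequality,

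$$\big|\mathbb Ee^{i\lambda(G_1+\dots+G_R)}\big|\le e^{-\lambda^2\sigma^2/16}+C/q,\qquad|\lambda|\le1/b.$$

Esseen's inequality and the bound on $G_0$ show that the required probability is at most $C(b/\sigma+1/q)$. Finally, (2) and (3) give $\sigma\le Cb\sqrt q$, so $1/q\le Cb/\sigma$. ∎

For integers $|j|\le k/(2b)$, define $h_j$ by $n\varphi(h_j)=k+jb$. Let $J$ be the index with $h_{J-1}<T\le h_J$, and $J=\infty$ if there is none. Put $\mathcal J=\{j:|j|\le\sqrt{k/b}\}$. The two *halves* of the sample are the times $i\le n/2$ and the times $i>n/2$.

**Lemma 3.2.** Assume (A1) and (A2). Then $\mathbb P(J\in\mathcal J)\to1$, and

$$\lim_{\lambda\to\infty}\limsup_{n\to\infty}\ \sup\ \mathbb P(J\in\mathcal J,\ |Y_J|>\lambda)=0.$$

The supremum is over all families $(Y_j)_{j\in\mathcal J}$ that are functions of one and the same half of the sample and satisfy $\mathbb EY_j^2\le1$.

**Proof.** Let $N_j=\#\{i\le n:D_i\le h_j\}$, so that $\{J=j\}=\{N_{j-1}<k\le N_j\}$. Let $\sigma_j$ be the standard deviation in Lemma 3.1 for $h=h_j$, and put $s=1+\sigma_0/b$. By (2) and (3),

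$$|\sigma_j-\sigma_0|\le Cb|j|^{1/2},\qquad s=o\big(\sqrt{k/b}\big),\qquad s\le Cq^{(a-1)/(2a)}. \tag{4}$$

*Step 1: the range of $J$.* Fix $K\ge1$ and put $j_*=\lceil Ks\rceil$. By stationarity, $\operatorname{var}N_j\le(4\sigma_j+3)^2$. Chebyshev's inequality for $N_{\pm j_*}$ gives

$$\mathbb P(|J|>j_*)\le C(s^2+j_*)/j_*^2\le C/K .$$

Since $j_*\in\mathcal J$ for large $n$, the first assertion follows. For $|j|\le j_*$, (4) also gives $c_Ks\le1+\sigma_j/b\le C_Ks$.

*Step 2: decoupling.* Let an event $E$ and a variable $U\ge0$ depend on the same half. We claim that, uniformly in $E$, $U$ and $|j|\le j_*$,

$$\mathbb P(E,\ 0\le N_j-k\le Ub)\le\frac{C_K}{s}\,\mathbb E[(1+U)\mathbb I_E]+o(1/s). \tag{5}$$

Suppose it is the first half; for the second half, reverse time. Write $N_j=N'+N''+N'''$, where $N'''$ counts the last $\lfloor n/4\rfloor$ times, $N''$ the preceding $\lceil b\rceil$ times, and $N'$ the rest. For large $n$ the rest contains the first half.

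Put $V=\lfloor N'''/b\rfloor$. On $\{V=v\}$, the event in (5) implies

$$A_v=E\cap\{-3b\le N'+vb-k\le Ub\}.$$

We have $\sum_v\mathbb I_{A_v}\le(U+4)\mathbb I_E$. Lemma 3.1 and mixing give

$$\mathbb P(A_v,V=v)\le(C_K/s)\,\mathbb P(A_v)+Cq^{-a}.$$

Sum this over $|v-\mathbb EV|\le q$, and use $\mathbb P(|V-\mathbb EV|>q)\le C_Ks^2/q^2$. The error terms total at most $Cq^{1-a}+C_Ks^2/q^2$, which is $o(1/s)$ by (4). This proves (5).

*Step 3: conclusion.* Let $\lambda\ge1$. Write $\Delta_j=N_j-N_{j-1}=\Delta_j^1+\Delta_j^2$ according to the two halves. Then $\mathbb E\Delta_j^2\le Cb^2$, and $J=j$ implies $0\le N_j-k<\Delta_j$.

If $\Delta_j>2\lambda b$, then $\Delta_j^e\ge\Delta_j/2>\lambda b$ for some half $e$. In that case apply (5) with $E=\{\Delta_j^e>\lambda b\}$ and $U=2\Delta_j^e/b$. If $\Delta_j\le2\lambda b$, apply (5) with $E=\{|Y_j|>\lambda\}$ and $U=2\lambda$. In both cases $\mathbb E[(1+U)\mathbb I_E]\le C/\lambda$. Summing over $|j|\le j_*$ gives

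$$\mathbb P(J\in\mathcal J,\ |Y_J|>\lambda)\le C/K+C_K/\lambda+o(1).$$

Let $n$, then $\lambda$, then $K$ tend to infinity. ∎

**Lemma 3.3.** Assume (A4). Let $\delta_n\to0$, and let $G_n$ be random distributions such that

$$\lim_{\lambda\to\infty}\limsup_n\sup_{\psi\in\mathcal M}\mathbb P\Big(\Big|\int\psi\,d(G_n-F)\Big|>\lambda\delta_n\Big)=0.$$

Then $t(G_n)-t(F)$ and $\vartheta(G_n)-\vartheta$ are $O_P(\delta_n)$.

**Proof.** Write $M=M(F)$ and $t=t(F)$. The numbers $F(M\pm\lambda\delta_n)$ differ from $1/2$ by at least $c\lambda\delta_n$. Applying the hypothesis to two indicators, we obtain $|M(G_n)-M|\le\lambda\delta_n$ with probability close to one when $\lambda$ is large.

On this event, the interval with centre $M(G_n)$ and radius $t+2\lambda\delta_n$ contains the deterministic interval with centre $M$ and radius $t+\lambda\delta_n$. The latter has $F$-mass at least $1/2+c\lambda\delta_n$. The reverse inclusion holds for the radii $t-2\lambda\delta_n$ and $t-\lambda\delta_n$. Hence $t(G_n)-t=O_P(\delta_n)$.

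Because $u\Gamma'(u)$ is bounded, replacing $t(G_n)$ by $t$ changes the estimating function by $O_P(\delta_n)$, uniformly in $x$. The function $x\mapsto\int\Gamma((w-x)/t)\,dF(w)$ has derivative $-\int\Gamma'(u)F'(x+tu)\,du\le-c$ near $\vartheta$. Apply the hypothesis at $x=\vartheta\pm\lambda'\delta_n$ with $\lambda'$ large, and use monotonicity in $x$. ∎

Fix a smooth function $\chi$ with $0\le\chi\le1$, equal to 1 on $[-1/2,1/2]$ and supported in $(-1,1)$. For $p\ge-1$, put $\chi_p(x)=\chi(2^px)$ and $\ell_p=\ell(\chi_p-\chi_{p+1})$. Then

$$\ell=\ell(1-\chi_0)+\sum_{p=0}^{P-1}\ell_p+\ell\chi_P. \tag{6}$$

Under (A3b), $\ell$ is left-continuous and $|\ell'(x)|\le C/|x|$ away from 0. The Cauchy–Schwarz inequality and Plancherel's theorem give $\|f\|_B\le C(\|f\|_2+\|f'\|_2)$. Applied to $\ell_p(2^{-p}\cdot)$, this yields

$$\|\ell_p\|_B\le C. \tag{7}$$

We write $\hat g(\lambda)=\int g(x)e^{i\lambda x}dx$.

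**Lemma 3.4.** Assume (A3b). Then

1. $\mathcal K(u)\le C\{\mathcal K_\varepsilon(u)+\log(2/\varepsilon)\}$;
2. $\mathcal K_\varepsilon(u)$ is the supremum of $\int\ell g$ over real $g$ supported in $[-\varepsilon,\varepsilon]$ with $\|\hat g\|_\infty\le1$ and $\|g\|_1\le u$.

**Proof.** For 1, take the least $P$ with $2^{-P}\le\varepsilon$. Given $f$, the function $f\chi_P+\sum_{p=-1}^{P-1}\ell_p$ differs from $\ell$ on $(-1,1)$ by $(f-\ell)\chi_P$. Now use (7).

Assertion 2 is the usual duality for K-functionals. Call the supremum $S$. Splitting $\ell=f+(\ell-f)$ gives $S\le\mathcal K_\varepsilon(u)$. Conversely, embed real $L^1(-\varepsilon,\varepsilon)$ in $C_0(\mathbb R;\mathbb C)\oplus L^1(-\varepsilon,\varepsilon)$, with the maximum norm, by $g\mapsto(\hat g,g/u)$. The Hahn–Banach theorem gives a measure $\nu$ and a bounded function $\rho$ such that

$$\int\ell g=\operatorname{Re}\int\hat g\,d\nu+u^{-1}\int\rho g,\qquad\|\nu\|+\|\rho\|_\infty=S .$$

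With $f(x)=\operatorname{Re}\int e^{i\lambda x}\nu(d\lambda)$, we get $u|\ell-f|\le\|\rho\|_\infty$ almost everywhere on $(-\varepsilon,\varepsilon)$. By left-continuity this holds everywhere on that interval. ∎

**Lemma 3.5.** Assume (A3b). The function $\mathcal K$ is bounded if and only if

$$\int_{\mathbb R}\Big|\int_0^1L(r)r^{i\lambda}\,dr\Big|\,d\lambda<\infty. \tag{8}$$

If $(1-r)|L'(r)|\le CL(r)$, then

$$\mathcal K(u)\asymp\sum_{0\le p<u}L(1-2^{-p}). \tag{9}$$

In particular, $\mathcal K(u)\asymp u$ when $L(1)>0$.

**Proof.** The inner integral in (8) is the Fourier transform of $e^x\ell(x)$. The function $e^x\ell(1-\chi_0)$ and its derivative belong to $L^2$, and multiplication by a smooth compactly supported function preserves integrability of the Fourier transform. So (8) holds if and only if $\widehat{\ell\chi_0}\in L^1$.

In that case, $f=\ell\chi_0+\ell_{-1}$ shows that $\mathcal K$ is bounded. Conversely, if $\mathcal K$ is bounded, there are $f_m$ with bounded norms $\|f_m\|_B$ such that $f_m\chi_0\to\ell\chi_0$ uniformly. The Fourier transforms of $f_m\chi_0$ are bounded in $L^1$ and converge pointwise. Fatou's lemma gives $\widehat{\ell\chi_0}\in L^1$.

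For (9), put $\omega_p=L(1-2^{-p})$ and $P=\lceil u\rceil$. The derivative condition implies $c\omega_p\le\omega_{p+1}\le\omega_p$. On the support of $\chi_p$ we have $\ell\le\omega_p$ and $|\ell'(x)|\le C\omega_p/|x|$. Thus (7) improves to $\|\ell_p\|_B\le C\omega_p$ for $p\ge0$. The choice $f=\sum_{p=-1}^{P-1}\ell_p$ gives

$$\mathcal K(u)\le C\sum_{0\le p<P}\omega_p+u\omega_P\le C\sum_{0\le p<P}\omega_p .$$

For the lower bound, take $g(x)=-x^{-1}\mathbb I_{\{2^{-P}\le|x|\le1\}}$. This is the continuous form of the Hilbert matrix example used for Menshov's theorem (see [12]). The sine integral is bounded, so $\|\hat g\|_\infty\le C$. Also $\|g\|_1\le Cu$, and

$$\int\ell g=\int_{2^{-P}}^1L(e^{-y})\frac{dy}y\ge\log2\sum_{0\le p<P}\omega_{p+2}.$$

Lemma 3.4 completes the proof. ∎

## 4. Main results

The first theorem transfers a bound from a deterministic bandwidth to the kNN bandwidth. It does not require (A6).

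**Theorem 4.1.** Assume (A1), (A2a), (A3a), (A4) and (A5). Then

$$\hat\vartheta_{ker}-\vartheta=O_P\Big(\varphi^{-1}(2k/n)^\beta+\frac{\sqrt{v_n}}k\Big),$$

$$\hat\vartheta_{kNN}-\vartheta=O_P\Big(\varphi^{-1}(2k/n)^\beta+\frac{\sqrt{v_n}}k+\frac{n^{1/(a+1)}}k\Big).$$

The next two theorems show that, under (A2b), (A3b) and (A6), the worst-case stochastic error has the exact order

$$r_n=\frac1{\sqrt k}+\frac{\sqrt q\;\mathcal K(\sqrt q)}{k}.$$

**Theorem 4.2.** Assume (A1), (A2b), (A3b), (A4) and (A6). Then

$$\hat\vartheta_{ker}-\vartheta=O_P(h_0^\beta+k^{-1/2}),\qquad\hat\vartheta_{kNN}-\vartheta=O_P(h_0^\beta+r_n).$$

**Theorem 4.3.** Fix $a>1$, $\gamma>0$, an admissible sequence $k$, a kernel satisfying (A3b) and a score $\Gamma$ as in (A4). Let $\mathcal F$ be any nonzero normed space and $z=0$. There is a strictly stationary process such that

- (A1) and (A6) hold, and $\varphi(h)=h^\gamma$ on $[0,1]$;
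- $W_1$ is standard normal and independent of $Z_1$, so that $\vartheta=0$ and (A4) holds for every $\beta$;
- for some $c>0$,
$$\limsup_{n\to\infty}\mathbb P\big(|\hat\vartheta_{kNN}-\vartheta|\ge c\,r_n\big)\ge c .$$

The process depends on the sequence $k$ and on the kernel, but not on $n$. For the kernels of [11], $r_n\asymp k^{-1/2}+q/k$, while the example has $v_n=Ck$. Hence the last term of Theorem 4.1 cannot be reduced.

For a given $a$, say that $(L,k)$ has the *root-$k$ property* if $\hat\vartheta_{kNN}-\vartheta=O_P(h_0^\beta+k^{-1/2})$ for every process and every $\beta$ satisfying (A1), (A2b), (A4) and (A6).

**Corollary 4.4.** Let $L$ satisfy (A3b).

1. For admissible $k$, the root-$k$ property holds if and only if $q\,\mathcal K(\sqrt q)^2=O(k)$. When $L(1)>0$, this means $n^{2/(a+1)}=O(k)$.
2. It holds for all admissible $k$ if and only if $L$ satisfies (8).

## 5. Proofs

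### 5.1 Proof of Theorem 4.1

Let $\psi\in\mathcal M$ and $S(h)=\sum_{i\le n}L(D_i/h)\xi_i$. All bounds below are uniform in $\psi$. By (A4) and integration by parts,

$$\int\psi\,d(\hat F_h-F)=\frac{S(h)}{\sum_iL(D_i/h)}+O(h^\beta). \tag{10}$$

By (2), $N_0/k\to1$ in probability. Thus (A3a), (A5) and Lemma 3.3 give the bound for $\hat\vartheta_{ker}$.

At $h=T$, the denominator in (10) is at least $L(1)k$, and $T\le\varphi^{-1}(2k/n)$ on $\{J\in\mathcal J\}$. Write $S=S^1+S^2$ according to the halves. For $j\in\mathcal J$ and $h_{j-1}<h\le h_j$, monotonicity of $L$ gives

$$|S^e(h)|\le Y_j^e:=|S^e(h_j)|+2\sum_{i\text{ in half }e}\{L(D_i/h_j)-L(D_i/h_{j-1})\}.$$

There is a finite measure $\mu$ on $[0,1]$ such that the term in braces equals $\int\mathbb I_{\{yh_{j-1}<D_i\le yh_j\}}\mu(dy)$ almost surely. By (A2a), each of these shells has probability

$$\int_{h_{j-1}}^{h_j}y\varphi'(yh)\,dh\le Cb/n .$$

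Minkowski's inequality, (2), (3) and (A5) give $\|Y_j^e\|_2\le\sqrt{v_n}+Cb$. Lemma 3.2, applied to each half, yields

$$S(T)=O_P(\sqrt{v_n}+b)=O_P(\sqrt{v_n}+q).$$

Strong mixing alone gives (A5) with $v_n=Cn(k/n)^{1-1/a}=o(k^2)$, as in (2), so we may assume throughout that $v_n=o(k^2)$. The rates then tend to zero, and (10) and Lemma 3.3 finish the proof. ∎

### 5.2 Proof of Theorem 4.2

Put $X_i=\log(D_i/h_0)$, $\tau=\log(T/h_0)$ and $x_j=\log(h_j/h_0)$. By (A2b), the density of $X_1$ is of exact order $k/n$ on $[-3,3]$, and $\mathbb P(X_1\le3)\le Ck/n$. For $j\in\mathcal J$, it follows that $x_j-x_{j-1}\le Cb/k$ and $[x_{j-1},x_j]\subset[-\delta,\delta]$, where $\delta=C\sqrt{b/k}\to0$. In particular, $|\tau|\le\delta$ with probability tending to one.

Choose $r_0>0$ with $L(r_0)>0$. Then $n\varphi(r_0h_0/2)\ge ck$. By (2), the denominator in (10) is at least $ck$ at both $h_0$ and $T$, with probability tending to one. Together with (A6) and Lemma 3.3, this proves the bound for $\hat\vartheta_{ker}$.

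Write $S_f(x)=\sum_{i\le n}f(X_i-x)\xi_i$. It remains to prove that $S_\ell(\tau)=O_P(kr_n)$.

Let $f(x)=\int e^{i\lambda x}\nu(d\lambda)$ be supported in $[-\varepsilon,\varepsilon]$, with $\varepsilon\le1$. Let $I\subset[-1,1]$ be an interval, and $I'=I+[-\varepsilon,\varepsilon]$. Then

$$\sup_{x\in I}|S_f(x)|\le\int\Big|\sum_{m\le n}e^{i\lambda X_m}\mathbb I_{I'}(X_m)\xi_m\Big|\,|\nu|(d\lambda).$$

By (A6) and Minkowski's inequality,

$$\Big\|\sup_{x\in I}|S_f(x)|\Big\|_2\le C\|f\|_B\sqrt{k(|I|+\varepsilon)}. \tag{11}$$

The same holds for the sum $S_f^e$ over either half. We treat the three parts of (6), with $2^{-P}\asymp b/k$.

*The interior part.* The function $f=\ell(1-\chi_0)$ is bounded and Lipschitz, and it vanishes on $(0,\infty)$. Hence

$$\sup_{|x|\le1}|S_f(x)|\le|S_f(0)|+\int_{-1}^1|S_{f'}(x)|\,dx .$$

By (A6), the right side has $L^2$ norm at most $C\sqrt k$.

*The dyadic parts.* By (7) and (11) with $I=[-\delta,\delta]$, their suprema have total $L^2$ norm at most

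$$C\sum_{p<P}\sqrt{k(\delta+2^{-p})}\le C\sqrt k\,(1+P\sqrt\delta)\le C\sqrt k .$$

*The edge part.* For any $f$ with $\|f\|_B<\infty$, write $\ell\chi_P=f\chi_P+(\ell-f)\chi_P$, and take $I=(x_{j-1},x_j]$. Apply (11) to the first term. The contribution of the second is at most $2\sup_{|x|<1}|\ell-f|$ times the number of $X_i$ within $2^{-P}$ of $I$, and this count has $L^2$ norm $O(b)$. Taking the infimum over $f$ gives

$$\Big\|\sup_{x_{j-1}<x\le x_j}|S^e_{\ell\chi_P}(x)|\Big\|_2\le C\sqrt b\;\mathcal K(\sqrt b),\qquad j\in\mathcal J .$$

By Lemma 3.2, $S_{\ell\chi_P}(\tau)=O_P(\sqrt b\,\mathcal K(\sqrt b))$. If $b=q$, this is the required bound. If $b=\sqrt k$, it is $O_P(\sqrt k)$, since $\mathcal K(u)\le L(0)u$.

Finally, $r_n\le k^{-1/2}+Cq/k\to0$, so (10) and Lemma 3.3 apply. ∎

### 5.3 Proof of Theorem 4.3

We construct $(D_i,W_i)$ and put $Z_i=D_ie$ for a unit vector $e$. Let $\zeta_i$ be independent standard normal variables, and put $A_n=\sqrt q\,\mathcal K(\sqrt q)$.

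If $A_n=O(\sqrt k)$, take independent $D_i$ with distribution function $h^\gamma$, independent of $W_i=\zeta_i$, and go to Step 5.

Otherwise, choose $n_1<n_2<\cdots$ along which $A_n/\sqrt k\to\infty$. Since $A_n\le Cq$, also $q^2/k\to\infty$ along this sequence. At stage $p$, that is for $n=n_p$, put

$$h=(k/n)^{1/\gamma},\qquad\varepsilon=q/k,\qquad m=\lfloor\gamma q/2\rfloor .$$

In this proof the subscript $p$ denotes the stage, and we omit it when possible. By thinning the sequence, we arrange that

- $\varepsilon_p\le1/2$, $\exp(2\gamma\varepsilon_p)\le2$, $h_1\le1/3$ and $h_{p+1}\le h_p/9$;
- $m_{p+1}\ge2m_p\ge2$ and $m_{p-1}k_p=o(m_p^2)$;
- $\sum_pm_p/n_p\le1/100$ and $\sum_{p'>p}m_{p'}/n_{p'}\le n_p^{-2}$.

We have $\sqrt q\log(2/\varepsilon)=O(\sqrt k)=o(A_n)$. So, after dropping finitely many stages, Lemma 3.4 with $u=\sqrt q$ gives, on rescaling, a real function $g$ on $[-\varepsilon,\varepsilon]$ with

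$$\|g\|_1\le\tfrac1{10},\qquad\|\hat g\|_\infty\le q^{-1/2},\qquad q\int\ell g\ge cA_n. \tag{12}$$

Since $\ell$ is bounded and continuous away from 0, we can choose $0<\iota\le\min(\varepsilon,1/n)$ with

$$m\int\sup_{|y|\le\iota}|\ell(v-y)-\ell(v)|\,|g(v)|\,dv\le1. \tag{13}$$

**Step 1: the process.** Independently for each time and each stage $p$, start an *episode* of $m_p$ consecutive times with probability $1/n_p$. Each episode carries an independent uniform shift $\Theta\in[-\varepsilon,\varepsilon]$ and an independent symmetric sign $\varsigma$.

A time covered by exactly one episode is *assigned* to it. At an assigned time, put $D_i=h\exp(\Theta+V_i)$, where $(V_i,W_i)$ is drawn as follows, using independent randomness at each time.

- With probability $\|g\|_1$, the time is a *signal*. Then $V_i$ has density $|g|/\|g\|_1$, and $W_i=\varsigma\operatorname{sgn}(g(V_i))|\zeta_i|$.
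- Otherwise it is an *anchor*. Then $V_i$ is uniform on $[-\iota,\iota]$, and $W_i=\zeta_i$.

All other times are *background* times. There $W_i=\zeta_i$ and $D_i=D_i^0$, where the $D_i^0$ are independent with a common law $\nu_0$. The anchors will fix the kNN radius, and the signals will bias the estimator at that radius.

Stage $p$ contributes to the density of $\log(D_i/h)$ only on $[-2\varepsilon,2\varepsilon]$, and there it contributes at most $m/(2\varepsilon n)\le\gamma k/(4n)$. On that interval, the density required by $\varphi(r)=r^\gamma$ is $\gamma(k/n)e^{\gamma x}\ge\gamma k/(2n)$. The shells of different stages are disjoint. We may therefore take for $\nu_0$ the normalized remainder, and then $\varphi(r)=r^\gamma$ exactly. By the symmetry of $\varsigma$, $W_i$ is standard normal and independent of $D_i$. The process is strictly stationary.

**Step 2: mixing.** Delete all episodes that cover both 0 and $j$. The modified past and future are independent. The probability that anything is deleted is at most

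$$\sum_{p:\,m_p>j}\frac{m_p}{n_p}\le C\sum_{p:\,m_p>j}m_p^{-a}\le Cj^{-a}.$$

Hence $\alpha(j)\le Cj^{-a}$.

**Step 3: the Bessel inequality.** It suffices to consider real $f$. Take a sum of $f(D_i)\xi_i$ over $N$ consecutive times, and condition on all episodes with their shifts and signs. The terms become independent, and the expected conditional variance is at most $4N\mathbb Ef(D_1)^2$.

A background term has conditional mean zero. An assigned term has conditional mean

$$\varsigma\,c_\psi\int f(he^{\Theta+v})g(v)\,dv,\qquad c_\psi=\tfrac12\mathbb E[\psi(|\zeta_1|)-\psi(-|\zeta_1|)]\in[-1,1].$$

By Plancherel's theorem and (12), the second moment of this quantity is at most

$$\frac1{2\varepsilon q}\int_{-2\varepsilon}^{2\varepsilon}f(he^x)^2\,dx .$$

Different episodes give orthogonal contributions, because their signs are independent. An episode of stage $p$ has at most $m$ assigned times, and the expected total number of such times among the $N$ is at most $Nm/n$. So stage $p$ contributes at most

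$$\frac{Nm^2}{2n\varepsilon q}\int_{-2\varepsilon}^{2\varepsilon}f(he^x)^2\,dx\le CN\,\mathbb E\big[f(D_1)^2;\ |\log(D_1/h)|\le2\varepsilon\big].$$

Summing over the disjoint shells proves (A6).

**Step 4: the kNN radius falls among the anchors.** Let $n=n_p$ with $p\to\infty$, and put $X_i=\log(D_i/h)$ and $\tau=\log(T/h)$. With probability tending to $1/\mathrm e$, exactly one episode of stage $p$ meets $[1,n]$, it lies inside $[1,n]$, and no episode of a later stage meets $[1,n]$. We work conditionally on this event. Times assigned to earlier stages have $X_i>1$.

The coverage by earlier stages is $m_{p-1}$-dependent and has frequency at most $1/100$. By Chebyshev's inequality, with probability tending to one, our episode has $m'\ge0.98m$ assigned times, at least $0.85m$ anchors and at most $0.15m$ signals.

Delete all episodes of stages $p'\ge p$. In the resulting process, let $N^0(x)$ count the background times $i\le n$ with $D_i^0\le he^x$, and put $\Lambda(x)=\mathbb EN^0(x)$. This count is independent of our episode. For $|x|\le2\varepsilon$, its variance is at most $Cm_{p-1}k=o(m^2)$. It differs from the actual background count only at times of the episode with $D_i^0\le he^{2\varepsilon}$. The expected number of these is $O(mk/n)=o(m)$.

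The deletion changes the probability of a background time by $O(m/n)$. By the definition of $\nu_0$, for $|x|\le2\varepsilon$,

$$ke^{\gamma x}-m-o(m)\le\Lambda(x)\le ke^{\gamma x}+o(m),\qquad0\le\Lambda'(x)\le3\gamma k .$$

As $\gamma k\varepsilon\sim2m$, we get $\Lambda(-\varepsilon)\le k-m$ and $\Lambda(\varepsilon)\ge k$ for large $p$. Consequently

$$\mathbb P\big(k-0.6m\le\Lambda(\Theta)\le k-0.4m\big)\ge\frac{0.2m}{6\gamma k\varepsilon}\ge\frac1{70}.$$

On this event, outside a set whose probability tends to zero,

$$\#\{i\le n:X_i\le\Theta-\iota\}\le k-0.25m+o(m)<k,$$

$$\#\{i\le n:X_i\le\Theta+\iota\}\ge k+0.25m-o(m)>k.$$

Thus $|\tau-\Theta|\le\iota$. By (13) and Chebyshev's inequality,

$$\Sigma:=\sum_{\text{signals of the episode}}\ell(X_i-\tau)\operatorname{sgn}g(V_i)=m'\int\ell g+O_P(\sqrt m).$$

Since $\sqrt m=o(A_n)$, (12) shows that $\Sigma\ge cA_n$ on an event whose probability stays bounded away from zero.

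**Step 5: the robust estimator.** Let $\hat t=t(\hat F_T)$, and let $t_0$ be the median absolute deviation of the standard normal law. In both constructions the hypotheses of Theorem 4.2 hold, so its proof and Lemma 3.3 give $\hat t\to t_0$ in probability. Put

$$H(t)=\sum_{i\le n}L(D_i/T)\,\Gamma(W_i/t).$$

There are almost surely no ties, so at most $k$ terms are nonzero. Since $\Gamma$ is Lipschitz and $\hat\vartheta_{kNN}$ solves the estimating equation,

$$|H(\hat t)|\le Ck\,|\hat\vartheta_{kNN}|/\hat t. \tag{14}$$

Condition on everything except the $\zeta_i$, and let $\bar H$ be $H$ minus its conditional mean. The terms of $\bar H(t)$ and $\bar H'(t)$ are independent, centred and bounded for $t\in[t_0/2,2t_0]$. Hence $\bar H(t_0)=O_P(\sqrt k)$ and, when $\hat t$ lies in that interval,

$$|\bar H(\hat t)-\bar H(t_0)|\le|\hat t-t_0|^{1/2}\Big(\int_{t_0/2}^{2t_0}\bar H'(t)^2dt\Big)^{1/2}=o_P(\sqrt k).$$

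In the independent construction, $H=\bar H$. Moreover, $\sum_iL(D_i/T)^2\ge k^{-1}(\sum_iL(D_i/T))^2\ge ck$ with probability tending to one. The conditional central limit theorem and (14) give $|\hat\vartheta_{kNN}|\ge ck^{-1/2}$ with probability bounded below, and here $r_n\asymp k^{-1/2}$.

In the dependent construction, on the event of Step 4, the conditional mean of $H(t)$ is $\varsigma\,\Sigma\,\mathbb E\Gamma(|\zeta_1|/t)$, because $\Gamma$ is odd. Its absolute value is at least $cA_n$ for $t\le2t_0$. Since $A_n/\sqrt k\to\infty$, (14) gives $|\hat\vartheta_{kNN}|\ge cA_n/k$ with probability bounded below, and here $r_n\asymp A_n/k$. ∎

### 5.4 Proof of Corollary 4.4

If $A_n=O(\sqrt k)$, Theorem 4.2 gives the root-$k$ property. Otherwise, take the process of Section 5.3. Along $(n_p)$ we have $r_n\sqrt k\to\infty$ and eventually $k\le q^2$, so $h_0\le n^{-c}$. For $\beta$ large, $h_0^\beta\le k^{-1/2}$ along this sequence, and the property fails. With Lemma 3.5, this proves 1.

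If $\mathcal K$ is bounded, the condition in 1 holds for every admissible $k$. If it is unbounded, then $k=\lceil q\,\mathcal K(\sqrt q)\rceil$ is admissible, since $q^2=o(n)$, and it violates the condition. Lemma 3.5 now gives 2. ∎

## 6. Application to particular kernels

Formula (9) gives the following exact worst-case orders under the hypotheses of Theorem 4.2.

| Kernel on $[0,1]$ | Term added to $k^{-1/2}$ | Root-$k$ property |
|---|---|---|
| Uniform, or any kernel of [11] | $q/k$ | $k\gtrsim q^2$ |
| $(1-\log(1-r))^{-\delta}$, $0<\delta<1$ | $q^{1-\delta/2}/k$ | $k\gtrsim q^{2-\delta}$ |
| $(1-\log(1-r))^{-1}$ | $\sqrt q\,\log q/k$ | $k\gtrsim q\log^2q$ |
| $(1-r^2)^\delta$, $\delta>0$ | none | all admissible $k$ |

The simulations of [11] use $L(r)=\frac34(\frac{12}{11}-r^2)$, which belongs to the first row. Replacing $12/11$ by 1 moves it to the last row.

As an example, take $a=2$, $\varphi(h)=h^2$, $\beta=1$ and $k\asymp n^{1/2}$, with a kernel of the first row. The deterministic bandwidth has error $O_P(n^{-1/4})$. The enclosure term (1) is $n^{-1/8}$. The exact worst-case order of the kNN error is $n^{-1/6}$.

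## 7. Conclusions

For pointwise rates in probability, the covariate term produced by the enclosure argument can be replaced by $n^{1/(a+1)}/k$ for the kernels of [11], and in general by nothing smaller. Under strong mixing, the kNN estimator can therefore be slower than the corresponding kernel estimator by a power of $n$. Under the hypotheses of Theorem 4.2, the loss is governed by the edge of the kernel, and it disappears for all admissible $k$ exactly under condition (8). We have not determined the corresponding exact orders for uniform almost complete convergence, or for a data-driven choice of $k$.
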